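\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{mathpazo}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\setlist[enumerate,1]{label=\textup{(\roman*)}}
\setlist[enumerate,2]{label=\textup{(\alph*)}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Argmin}{Argmin}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\newcommand{\HH}{\mathcal{H}}
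\newcommand{\Sc}{\mathcal{S}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\CC}{\overrightarrow{CC}_{\mathcal{S}}}
\newcommand{\EE}{\overrightarrow{E}_{f}}
\newcommand{\Pb}{\overleftarrow{\mathrm{P}}^{f}}
\newcommand{\Pf}{\overrightarrow{\mathrm{P}}^{f}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{Bregman Circumcenters: A Short Proof of Forward Weak Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Ouyang proved a weak convergence theorem for the forward Bregman circumcenter method induced by finitely many Bregman isometries of a Hilbert space. We give a short proof that uses only textbook convex analysis. After an affine function is subtracted, the Legendre function becomes invariant under the isometries, and equidistance becomes an orthogonality relation. This one relation yields the existence and uniqueness of the circumcenter, the descent identity, and a conservation law that determines the limit. The proof removes two hypotheses of the theorem and shows that the limit is the forward Bregman projection of the starting point onto the set of common fixed points.
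\end{abstract}

{\small
\noindent\textbf{2020 Mathematics Subject Classification:} Primary 90C48, 47H05; Secondary 90C25, 65K05, 52A41.

\noindent\textbf{Keywords:} Bregman distance, Legendre function, Bregman isometry, forward Bregman circumcenter, forward Bregman projection, weak convergence.
}

\section{Introduction}

In all that follows,
\[
\boxed{\ \HH \text{ is a real Hilbert space, } m\geq 1 \text{ is an integer, and } \I:=\{1,\ldots,m\}.\ }
\]

Behling, Bello Cruz and Santos \cite{BBS} introduced circumcenters as a way to speed up the Douglas--Rachford method, and Bauschke, Ouyang and Wang \cite{BOW} extended the construction to finite families of isometries; see \cite{Bello} for recent developments. Bregman circumcenters were defined by Ouyang and Wang \cite{OW}. The main result of Ouyang \cite[Theorems~4.12 and 4.14]{Ouyang} gives conditions under which the iterates of the forward Bregman circumcenter mapping converge weakly to a common fixed point of the underlying Bregman isometries $T_1,\ldots,T_m$.

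The proof in \cite{Ouyang}, which is the only one we know, has three layers. The first describes a single step through the theory of Bregman projections, imported from \cite{BBC} and \cite{OW}. The second computes the fixed points of the circumcenter mapping and applies a convergence theorem for an abstract class of operators. That theorem rests on the third layer, an Opial-type theorem for forward Bregman monotone sequences.

Our aim is to replace these layers by one identity. Let $f$ be the Legendre function, let $z\in\inte\dom f$ be a common fixed point, and put $g:=\D_f(\cdot,z)$. Then $g$ generates the same Bregman distance as $f$ and is invariant under each $T_i$, so that
\[
\D_f(x,p)-\D_f(T_ix,p)=\innp{\nabla g(p),T_ix-x}.
\]
Thus $p$ is equidistant from $x,T_1x,\ldots,T_mx$ exactly when $\nabla g(p)$ is normal to their affine hull. For $p$ in the hull, this says that $p$ minimizes $g$ there. For a common fixed point $p$, it says that $\innp{\nabla g(p),\cdot}$ is constant along the iteration, which leaves only one candidate for the limit.

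We obtain the following.
\begin{itemize}
\item[\textbf{R1:}] Lemma~\ref{lem:key} and Theorem~\ref{thm:main} prove every assertion of \cite[Theorems~4.12 and 4.14]{Ouyang}. They do not assume that the circumcenter mapping is at most single-valued, or that the common fixed point set is closed and convex. They also identify the limit.
\item[\textbf{R2:}] As a by-product, Corollary~\ref{cor:finite} shows that two further hypotheses, demiclosedness and a substitute for the triangle inequality, can be omitted in finite dimensions.
\end{itemize}

Section~\ref{sec:prelim} contains the convex analysis we need. Section~\ref{sec:mapping} treats one step of the method. Section~\ref{sec:method} proves convergence and compares the argument with earlier work.

Our notation follows \cite{BC}. The inner product and norm are $\innp{\cdot,\cdot}$ and $\norm{\cdot}$, weak convergence is written $\weakly$, and $\NN=\{0,1,\ldots\}$. The class $\Gamma_0(\HH)$ consists of the proper lower semicontinuous convex functions on $\HH$. For $h\in\Gamma_0(\HH)$, the set of minimizers is $\Argmin h$, and $h$ is \emph{coercive} if $h(x)\to+\infty$ as $\norm{x}\to+\infty$. The indicator function of a set $C$ is $\iota_C$. A singleton is identified with its element.

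\section{Bregman distances and Legendre functions}\label{sec:prelim}

\begin{definition}\label{def:Legendre} \cite[Definition~5.2 and Theorem~5.6]{BBC}
A function $f\in\Gamma_0(\HH)$ is \emph{Legendre} if it has the two properties below.
\begin{enumerate}
\item $\dom\partial f=\inte\dom f\neq\varnothing$, $f$ is G\^ateaux differentiable on this set, and $\norm{\nabla f}$ tends to $+\infty$ along every sequence in it that converges to a boundary point of $\dom f$.
\item $f$ is strictly convex on the convex subsets of $\dom\partial f$, and $(\partial f)^{-1}$ is bounded on a neighborhood of each point of its domain.
\end{enumerate}
\end{definition}

From here on,
\[
\boxed{\ f\in\Gamma_0(\HH)\text{ is Legendre and } U:=\inte\dom f.\ }
\]

\begin{definition} (See \cite[Definition~2.1]{Ouyang}.)
The \emph{Bregman distance} from $x\in\HH$ to $y\in U$ is
\[
\D_f(x,y):=f(x)-f(y)-\innp{\nabla f(y),x-y},
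\]
and $\D_f(x,y):=+\infty$ for $y\notin U$. Let $C\subseteq\HH$ meet $U$ and let $y\in U$. The \emph{backward Bregman projection} $\Pb_C(y)$ is the set of minimizers of $\D_f(\cdot,y)$ over $C$. The \emph{forward Bregman projection} $\Pf_C(y)$ is the set of minimizers of $\D_f(y,\cdot)$ over $C$.
\end{definition}

Convexity gives $\D_f\geq0$, and strict convexity gives $\D_f(x,y)>0$ for distinct $x,y\in U$. If $z\in U$, then $g:=\D_f(\cdot,z)$ is the sum of $f$ and a continuous affine function. Hence $g$ is Legendre, $\dom g=\dom f$, and
\begin{equation}\label{eq:g}
\D_g=\D_f,\qquad g\geq0,\qquad \nabla g(z)=0.
\end{equation}

The next two facts are known. We include their short proofs so that the argument depends on the textbook \cite{BC} alone.

\begin{fact}\label{fact:min}
Let $z\in U$, set $g:=\D_f(\cdot,z)$, and let $h\in\Gamma_0(\HH)$ be finite at some point of $U$. Then
\[
\Argmin(g+h)=\{p\in U : -\nabla g(p)\in\partial h(p)\},
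\]
and this set is a singleton if $g+h$ is coercive.
\end{fact}

\begin{proof}
Since $\dom h$ meets $\inte\dom g$, the sum rule $\partial(g+h)=\partial g+\partial h$ holds \cite[Corollary~16.48]{BC}. The formula is therefore Fermat's rule, because $\partial g(p)=\{\nabla g(p)\}$ for $p\in U$ and $\partial g(p)=\varnothing$ otherwise. A coercive function in $\Gamma_0(\HH)$ has a minimizer \cite[Proposition~11.15]{BC}, and here there is at most one since $g$ is strictly convex on $U$.
\end{proof}

\begin{fact}\label{fact:coercive} {\rm\cite[Lemma~7.3]{BBC}}
For every $z\in U$, the function $g:=\D_f(\cdot,z)$ is coercive.
\end{fact}

\begin{proof}
As $\nabla g(z)=0$, Definition~\ref{def:Legendre}(ii) provides $\delta,\rho>0$ such that every $p\in U$ with $\norm{\nabla g(p)}\leq\delta$ satisfies $\norm{p}\leq\rho$. Let $x\in\HH$. Since $g\geq0$, the function $g+\delta\norm{\cdot-x}$ is coercive. By Fact~\ref{fact:min}, it has a minimizer $p\in U$, and $\norm{\nabla g(p)}\leq\delta$. Hence $g(x)\geq g(p)+\delta\norm{p-x}\geq\delta(\norm{x}-\rho)$.
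\end{proof}

\section{Forward Bregman circumcenter mappings}\label{sec:mapping}

\begin{definition} \cite[Definition~4.7]{Ouyang}
An operator $T\colon\HH\to\HH$ is a \emph{Bregman isometry} if $T(\dom f)\subseteq\dom f$, $T(U)\subseteq U$, and $\D_f(Tx,Ty)=\D_f(x,y)$ for all $x\in\dom f$ and $y\in U$.
\end{definition}

For the rest of the paper,
\[
\boxed{\ T_1,\ldots,T_m\text{ are Bregman isometries and } F:=U\cap\textstyle\bigcap_{i\in\I}\Fix T_i\neq\varnothing.\ }
\]
We write $\Sc:=\{\Id,T_1,\ldots,T_m\}$ and
\[
\Sc(x):=\{x,T_1x,\ldots,T_mx\},\qquad L(x):=\spn\{T_ix-x : i\in\I\}.
\]
The affine hull $\aff\Sc(x)=x+L(x)$ is finite-dimensional and therefore closed.

\begin{definition} \cite[Definitions~4.2 and 4.4]{Ouyang}
For $x\in\dom f$, the set of points equidistant from $\Sc(x)$ is
\[
\EE(\Sc(x)):=\{p\in U : (\forall i\in\I)\ \D_f(T_ix,p)=\D_f(x,p)\}.
\]
The \emph{forward Bregman circumcenter mapping} is given by $\CC x:=\aff\Sc(x)\cap\EE(\Sc(x))$.
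\end{definition}

\begin{lemma}\label{lem:key}
Let $z\in F$, set $g:=\D_f(\cdot,z)$, and let $x\in\dom f$.
\begin{enumerate}
\item $F\subseteq\EE(\Sc(x))=\{p\in U : \nabla g(p)\perp L(x)\}$.
\item If $x\in U$, then $\CC x$ is a single point of $U$, namely the minimizer of $g$ over $\aff\Sc(x)$. In other words, $\CC x=\Pb_{\aff\Sc(x)}(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): For $p\in F$ we have $\D_f(T_ix,p)=\D_f(T_ix,T_ip)=\D_f(x,p)$, which is the inclusion. The case $p=z$ reads $g(T_ix)=g(x)$. Since $\D_f=\D_g$, it follows that
\[
(\forall p\in U)(\forall i\in\I)\qquad \D_f(x,p)-\D_f(T_ix,p)=\innp{\nabla g(p),T_ix-x},
\]
which gives the equality.

(ii): Set $A:=\aff\Sc(x)$. Then $x\in A\cap U$, and $\partial\iota_A$ equals $L(x)^\perp$ on $A$ and is empty elsewhere. By Facts~\ref{fact:min} and \ref{fact:coercive},
\[
\Argmin(g+\iota_A)=\{p\in A\cap U : \nabla g(p)\perp L(x)\}
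\]
is a singleton. By (i), this set is $\CC x$.
\end{proof}

\section{Forward Bregman circumcenter methods}\label{sec:method}

By Lemma~\ref{lem:key}(ii), every $x_0\in U$ generates a well-defined sequence in $U$ through
\begin{equation}\label{eq:iteration}
(\forall k\in\NN)\qquad x_{k+1}:=\CC x_k.
\end{equation}

\subsection*{Weak convergence}

We first recall the remaining hypotheses of Ouyang's theorem.

\begin{definition} \cite[Definition~4.8]{Ouyang}
An operator $T$ that maps $U$ into $U$ is \emph{$f$-demiclosed} if $Tu=u$ whenever a sequence $(u_k)_{k\in\NN}$ in $U$ satisfies $u_k\weakly u\in U$ and $\D_f(u_k,Tu_k)\to0$.
\end{definition}

In place of the triangle inequality, \cite{Ouyang} uses the following condition on a sequence $(u_k)_{k\in\NN}$ in $U$:
\begin{equation}\label{eq:condition}
\D_f(u_k,\CC u_k)\to0\quad\Longrightarrow\quad(\forall i\in\I)\ \ \D_f(u_k,T_iu_k)\to0.
\end{equation}
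Theorem~4.14 there imposes it on the iterates only, and Theorem~4.12 imposes it on every sequence in $U$. The latter also lists $\D_f(T_iu_k,\CC u_k)\to0$ among the premises, but by equidistance this repeats the premise of \eqref{eq:condition}. Thus item (iii)(b) below contains the convergence statements of both theorems.

\begin{theorem}\label{thm:main}
Let $x_0\in U$ and define $(x_k)_{k\in\NN}$ by \eqref{eq:iteration}.
\begin{enumerate}
\item For every $z\in F$ and $k\in\NN$,
\[
\D_f(x_k,x_{k+1})=\D_f(x_k,z)-\D_f(x_{k+1},z).
\]
In particular, $(\D_f(x_k,z))_{k\in\NN}$ is nonincreasing for every $z\in F$; that is, $(x_k)_{k\in\NN}$ is forward Bregman monotone with respect to $\bigcap_{i\in\I}\Fix T_i$. Moreover, $(\D_f(x_k,z))_{k\in\NN}$ converges, $\D_f(x_k,x_{k+1})\to0$, and $(x_k)_{k\in\NN}$ is bounded.
\item If all weak sequential cluster points of $(x_k)_{k\in\NN}$ belong to $F$, then $\Pf_F(x_0)$ is a single point and $x_k\weakly\Pf_F(x_0)$.
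\item Assume that each $T_i$ is $f$-demiclosed.
\begin{enumerate}
\item If every sequence in $U$ satisfies \eqref{eq:condition}, then $\CC$ is $f$-demiclosed.
\item If $(x_k)_{k\in\NN}$ satisfies \eqref{eq:condition} and its weak sequential cluster points belong to $U$, then
\[
x_k\weakly\Pf_F(x_0)\in U\cap\textstyle\bigcap_{i\in\I}\Fix T_i.
\]
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Take any $z\in F$ and set $g:=\D_f(\cdot,z)$. The step $x_k-x_{k+1}$ lies in $L(x_k)$, and $\EE(\Sc(x_k))$ contains both $x_{k+1}$ and $F$. Hence Lemma~\ref{lem:key}(i) gives
\begin{equation}\label{eq:orth}
(\forall k\in\NN)\ (\forall p\in\{x_{k+1}\}\cup F)\qquad\innp{\nabla g(p),x_k-x_{k+1}}=0.
\end{equation}

(i): Since $\D_f=\D_g$, the case $p=x_{k+1}$ of \eqref{eq:orth} says that $\D_f(x_k,x_{k+1})=g(x_k)-g(x_{k+1})$. So the nonnegative sequence $(g(x_k))_{k\in\NN}$ is nonincreasing and converges, and its successive differences tend to $0$. As $g$ is coercive, $(x_k)_{k\in\NN}$ is bounded.

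(ii): Let $v\in F$ be a weak sequential cluster point; one exists by boundedness. For each $p\in F$, the number $\innp{\nabla g(p),x_k}$ does not depend on $k$ by \eqref{eq:orth}, so $\innp{\nabla g(p),x_0-v}=0$. Using $\D_f=\D_g$ again, we get
\[
(\forall p\in F)\qquad \D_f(x_0,p)=g(x_0)-g(v)+\D_f(v,p).
\]
The right-hand side is minimal exactly at $p=v$. Thus $\Pf_F(x_0)=\{v\}$, which determines $v$. A bounded sequence with only one weak sequential cluster point converges weakly to it.

(iii): Suppose that a sequence $(u_k)_{k\in\NN}$ in $U$ satisfies \eqref{eq:condition} and $\D_f(u_k,\CC u_k)\to0$. Then $\D_f(u_k,T_iu_k)\to0$ for each $i\in\I$. By demiclosedness, every weak sequential cluster point $u\in U$ of this sequence lies in $F$. For such a point, $\Sc(u)=\{u\}$ and so $\CC u=u$, which proves (a). For (b), take $u_k=x_k$, as (i) permits, and apply (ii).
\end{proof}

\begin{remark}
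The proof is now complete. It relates to earlier work as follows.
\begin{enumerate}
\item \emph{What is no longer needed.} The argument in \cite{Ouyang} quotes three results on Bregman projections: their existence \cite[Corollary~7.9]{BBC}, their Pythagorean characterization on affine subspaces \cite{OW}, and the theorem that the projection of an equidistant point is a circumcenter \cite{OW}. Uniqueness of the circumcenter is then assumed. In Lemma~\ref{lem:key}, the equations that define the circumcenter are themselves the optimality conditions for $g$, so existence and uniqueness come together. The fixed point computation, the abstract convergence theorem and the Opial-type theorem \cite[Lemma~4.6, Theorems~4.11 and 3.3]{Ouyang} are replaced by the two choices of $p$ in \eqref{eq:orth}.

\item \emph{What is borrowed.} The description of the circumcenter as the projection of a common fixed point comes from \cite{BBS} and \cite[Theorem~3.3]{BOW} in the Euclidean case, and from \cite{OW,Ouyang} in the Bregman case. It is well known that Bregman equidistance is an affine condition on $\nabla f(p)$; see \cite{BNN,OW}, and \cite[Lemma~2.3]{Bello} for a Euclidean orthogonality argument of the same kind. In $\mathbb{R}^n$, smallest Bregman circumballs are computed by convex optimization in \cite{EW}. The conservation law in the proof of Theorem~\ref{thm:main}(ii) is a Bregman counterpart of the Euclidean invariance $\mathrm{P}_Fx_k=\mathrm{P}_Fx_0$; see \cite[Proposition~5.9]{BC} and \cite{BOW}. The norm penalty in the proof of Fact~\ref{fact:coercive} is the device familiar from Ekeland's principle \cite{Ekeland}. The deduction of $\D_f(x_k,x_{k+1})\to0$ from the descent identity, and the use of \eqref{eq:condition} and demiclosedness, follow \cite{Ouyang}.
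\end{enumerate}
\end{remark}

\subsection*{The finite-dimensional case}

A closer study of condition \eqref{eq:condition} was left to future work in \cite{Ouyang}. In finite dimensions, the minimizing property in Lemma~\ref{lem:key}(ii) lets us do without it, and without any demiclosedness assumption.

\begin{corollary}\label{cor:finite}
Let $\HH=\mathbb{R}^n$, let $x_0\in U$, and define $(x_k)_{k\in\NN}$ by \eqref{eq:iteration}. If all cluster points of this sequence belong to $U$, then $x_k\to\Pf_F(x_0)$. This is always the case when $\dom f$ is open.
\end{corollary}

\begin{proof}
Take $z\in F$, and set $g:=\D_f(\cdot,z)$ and $\ell:=\lim_k g(x_k)$. By lower semicontinuity, every cluster point lies in $\dom f$, which justifies the last sentence.

Let $x_{k_j}\to v\in U$ and let $i\in\I$. By Theorem~\ref{thm:main}(ii), it suffices to show that $T_iv=v$. Since $g$ is continuous on $U$, we have $g(v)=\ell$. Since $g(T_ix_k)=g(x_k)$ and $g$ is coercive, we may pass to a subsequence and assume that $T_ix_{k_j}\to w$, where $g(w)\leq\ell$. For $t\in[0,1[$, Lemma~\ref{lem:key}(ii) gives
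\[
g\big((1-t)x_{k_j}+tT_ix_{k_j}\big)\geq g(x_{k_j+1})\geq\ell.
\]
The point $(1-t)v+tw$ lies in $U$, so $g((1-t)v+tw)\geq\ell$ by continuity. Convexity gives the reverse inequality. As $g$ is strictly convex on $U$, this forces $w=v$. Consequently,
\[
\D_f(v,T_iv)=\lim_j\D_f(T_ix_{k_j},T_iv)=\lim_j\D_f(x_{k_j},v)=0,
\]
and $T_iv=v$.
\end{proof}

We close with a family of examples in which the limit is explicit.

\begin{example}
Let $f(x)=-\sum_{j=1}^n\ln x^{(j)}$ be the Burg entropy, a Legendre function with open domain $U=\left]0,+\infty\right[^n$. Let each $T_i$ permute the coordinates. These maps are Bregman isometries, and $F$ consists of the positive vectors that are constant on each orbit $O\subseteq\{1,\ldots,n\}$ of the group they generate. If $p\in F$ has the value $t$ on $O$, then $O$ contributes $\sum_{j\in O}\big(x_0^{(j)}/t+\ln t\big)$ to $\D_f(x_0,p)$, up to a constant. This is smallest when $t$ is the arithmetic mean of $(x_0^{(j)})_{j\in O}$. By Corollary~\ref{cor:finite}, the method converges from every $x_0\in U$ to the vector obtained by averaging $x_0$ over each orbit.
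\end{example}

\end{document}
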